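# A Short Proof of Convergence of Newton Iterations for Differential Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Chen and Xiang on the generalized Newton method in the implicit time-stepping scheme for differential linear complementarity systems (DLCS). The setting is theirs: the $n\times n$ matrix of the constraints is either nondegenerate, with a continuous choice of solution, or a Z-matrix, with the least-element solution. Under their bound on the step size, and with the solution function defined on the ball used in their proof, we show that the method finds the exact solution in at most $2^n$ iterations. This implies superlinear convergence. The proof consists of two short lemmas, the contraction principle and a counting argument, and uses no nonsmooth analysis. If the solution function is given only on the smaller ball named in their hypothesis, the same conclusion holds whenever the iterates are defined. An example shows that they need not be.

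**Keywords:** differential linear complementarity system, generalized Newton method, finite termination, nondegenerate matrix, Z-matrix.

**AMS Subject Classifications:** 90C33, 65H10

## 1 Introduction

Let $A\in R^{m\times m}$, $B\in R^{m\times n}$, $N\in R^{n\times m}$ and $M\in R^{n\times n}$, and let $f:R\to R^m$ and $g:R\to R^n$ be Lipschitz continuous. These data define the DLCS

$$\dot x(t)=Ax(t)+By(t)+f(t),\qquad y(t)\in \mathrm{SOL}(Nx(t)+g(t),M),\qquad x(0)=x_0. \tag{1.1}$$

Here the feasible set and the solution set of the linear complementarity problem (LCP) are

$$\mathrm{FEA}(q,M)=\{y\mid y\ge0,\ q+My\ge0\},\qquad \mathrm{SOL}(q,M)=\{y\in \mathrm{FEA}(q,M)\mid y^T(q+My)=0\}.$$

The implicit time-stepping scheme with step size $h$ computes approximations $x^{h,i}$ at the times $t_{h,i}=ih$, starting from $x^{h,0}=x_0$. To describe one step, write $x=x^{h,i}$, $t=t_{h,i+1}$ and $q(u)=Nu+g(t)$, and choose a solution function $y(u)\in\mathrm{SOL}(q(u),M)$. Then $x^{h,i+1}$ is a solution of

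$$F(u):=u-H(u)=0,\qquad H(u):=x+h[Au+By(u)+f(t)]. \tag{1.2}$$

Chen and Xiang [4] solve (1.2) by the generalized Newton method

$$u^{k+1}=G(u^k),\qquad G(u)=u-V(u)^{-1}F(u),\qquad V(u)=I-h[A-B(I-D+DM)^{-1}DN], \tag{1.3}$$

where $D$ is diagonal, with $D_{jj}=1$ if $y_j(u)>0$ and $D_{jj}=0$ otherwise. They treat *nondegenerate matrices*, whose principal submatrices $M_{J,J}$ are all nonsingular, and *Z-matrices*, whose off-diagonal entries are nonpositive. Put

$$\mathcal L=\max\{\|M_{J,J}^{-1}\| \mid M_{J,J}\text{ is nonsingular}\},\qquad \kappa=\|A\|+\mathcal L\|B\|\|N\|.$$

Their main result [4, Theorem 3.2] is that, for these two classes and a suitable solution function, (1.3) converges superlinearly from $u^0=x$ when $3h\kappa<1$.

The proof in [4] determines where the solution function is differentiable and identifies elements of its Clarke generalized Jacobian. It then passes to the generalized Jacobian $\partial F$ by a perturbation argument with three cases, according to the rank and shape of $N$. Finally it invokes the semismooth Newton theorem of Qi and Sun [9]. We need none of these steps. In Section 2 we obtain the Lipschitz constant $\mathcal L$ directly from the complementarity conditions. In Section 3 we observe that $G$ reduces the distance to the solution and takes only finitely many values. Lemmas 2.1 and 2.2 and Theorem 3.1 make up the whole proof. In Section 4 we deduce the application to Z-matrix systems [4, Theorem 4.1], whose assertion about Newton's method requires at least two time steps.

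One point in the statement needs care. The hypothesis in [4] provides a solution function on a ball of radius $\gamma$ about $x$, while the proof there evaluates it on a ball of larger radius $\gamma_1$; see (3.1). Theorem 3.1 covers both readings. With the larger ball, the iterates are defined and terminate. With the smaller ball, they terminate whenever they are defined, and Example 3.1 shows that this proviso cannot be removed.

The ideas behind the proof have precedents. Griewank, Bernt, Radons and Streubel [7, Propositions 5.1 and 5.2] derive finite termination for piecewise linear equations from a reduction of the error, and our reduction factor is a case of theirs. Related estimates for absolute value equations are in [2, 8]. The argument in [7] uses Clarke's mean value theorem and requires the iteration matrices to be limiting Jacobians, which $V(u)$ need not be (Example 3.2). Counting sign patterns to obtain termination is a familiar device, used for instance in [1, Theorem 3]. See also Fischer and Kanzow [6] for finite termination of a Newton method for the LCP.

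For discrete-time systems with a Z-matrix, Sun and Yang [11] prove global convergence and finite termination of a generalized Newton method under suitable conditions. They also characterize the least-element solution by the property that the principal submatrix on its support is an M-matrix. We know [11] only from its abstract, and we claim neither that property nor finite termination for Z-matrices as new. Our contribution is a short, complete proof of the theorem of [4] for both classes of matrices, with its original constants.

We use the maximum norm and the matrix norm it induces. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, the vector of ones is $e$, and $v^+=\max(v,0)$ componentwise. The *support* of $y\ge0$ is $\{j\mid y_j>0\}$.

## 2 Lipschitz continuity of the solution function

When $M_{J,J}$ is nonsingular, let $Y_J$ be the $n\times n$ matrix with $M_{J,J}^{-1}$ in the block $(J,J)$ and zeros elsewhere. We allow $J=\emptyset$, with $Y_\emptyset=0$. Thus $\mathcal L=\max_J\|Y_J\|$. If $D$ is the diagonal indicator matrix of $J$, block multiplication gives $(I-D+DM)^{-1}D=Y_J$.

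A vector $y\in\mathrm{SOL}(q,M)$ with support $J$ satisfies $M_{J,J}y_J+q_J=0$. So, if $M_{J,J}$ is nonsingular,

$$y=-Y_Jq. \tag{2.1}$$

### 2.1 Nondegenerate matrix

The first lemma is an instance of a standard fact on piecewise affine functions [10]. We include the proof.

**Lemma 2.1** *Let $C\subseteq R^m$ be convex, and let $y(u)\in\mathrm{SOL}(q(u),M)$ be continuous on $C$. Suppose that $M_{J,J}$ is nonsingular whenever $J$ is the support of some $y(u)$, as is the case if $M$ is nondegenerate. Then*

$$\|y(u)-y(w)\|\le\mathcal L\|q(u)-q(w)\|\qquad\text{for }u,w\in C.$$

**Proof:** Put $u_s=u+s(w-u)$ for $s\in[0,1]$. By (2.1), $y(u_s)$ is the value at $s$ of one of the finitely many affine functions $s\mapsto-Y_Jq(u_s)$. Their slopes have norm at most $\mathcal L\|q(u)-q(w)\|$. Two different affine functions agree for at most one $s$. Hence finitely many points cut $[0,1]$ into open intervals over which the different graphs are disjoint. Being continuous, $y(u_s)$ follows a single graph over each such interval and over its closure. Adding the increments gives the bound. ∎

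### 2.2 Z-matrix

If $M$ is a Z-matrix and $\mathrm{FEA}(q,M)\ne\emptyset$, then $\mathrm{FEA}(q,M)$ has a componentwise least element, and this element belongs to $\mathrm{SOL}(q,M)$ [5, Theorem 3.11.6]. This classical fact defines the *least-element solution*, which we denote by $\hat y(q)$.

**Lemma 2.2** *Let $M$ be a Z-matrix, and let $\mathrm{FEA}(q,M)$ and $\mathrm{FEA}(p,M)$ be nonempty. Then $M_{J,J}$ is nonsingular for the support $J$ of $\hat y(q)$, and*

$$\|\hat y(q)-\hat y(p)\|\le\mathcal L\|q-p\|.$$

**Proof:** We first prove the maximum principle

$$M_{J,J}v_J\le0\quad\Longrightarrow\quad v_J\le0. \tag{2.2}$$

Suppose $M_{J,J}v_J\le0$, and extend $v_J$ by zeros to $v\in R^n$. If $v_j>0$, then $(Mv^+)_j\le(Mv)_j\le0$, because $M$ is a Z-matrix. If $v_j\le0$, only off-diagonal entries contribute to $(Mv^+)_j$, so again $(Mv^+)_j\le0$. Therefore $\hat y(q)-\epsilon v^+\in\mathrm{FEA}(q,M)$ for small $\epsilon>0$. Since $\hat y(q)$ is the least element, $v^+=0$. This proves (2.2). Applying (2.2) to a null vector and its negative shows that $M_{J,J}$ is nonsingular.

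Now let $z=\hat y(p)$. We have

$$M_{J,J}(z+Y_Jp)_J=M_{J,J}z_J+p_J\ge(Mz+p)_J\ge0.$$

By (2.2), $z\ge-Y_Jp$ on $J$. The same holds outside $J$, where the right-hand side is zero. With (2.1), this gives

$$\hat y(q)-\hat y(p)\le Y_J(p-q)\le\mathcal L\|p-q\|\,e. \tag{2.3}$$

Exchanging $p$ and $q$ finishes the proof. ∎

**Remark 2.1** The first inequality in (2.3) is a subgradient inequality for the components of $\hat y$. Their convexity was observed in [3] for Z-matrices with nonnegative principal minors.

## 3 Finite convergence of the generalized Newton method

Let $C\subseteq R^m$ be a convex set containing $x=x^{h,i}$, and let $y(u)\in\mathrm{SOL}(q(u),M)$ be given for $u\in C$. We consider two cases:

(a) $M$ is nondegenerate and $y$ is continuous on $C$;

(b) $M$ is a Z-matrix and $y(u)=\hat y(q(u))$ on $C$.

For $3h\kappa<1$, put

$$\rho=h\kappa,\qquad \sigma=\frac{2\rho}{1-\rho}<1,\qquad \gamma=\frac{\|F(x)\|}{1-\rho},\qquad \gamma_1=\frac{\|F(x)\|}{1-3\rho}. \tag{3.1}$$

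These are the radii of [4]. The vector written $y^{h,i}$ in their definition there is $y(x)$, as in the proof of [4, Lemma 3.1]. Note that $\gamma_1=\gamma/(1-\sigma)\ge(1+\sigma^2)\gamma$.

**Theorem 3.1** *Assume (a) or (b), $3h\kappa<1$ and $\mathcal B(x,\gamma)\subseteq C$.*

*(i) $F$ has exactly one zero $u^*=x^{h,i+1}$ in $C$, and $\|u^*-x\|\le\gamma$.*

*(ii) For every $u\in C$, the matrix $V(u)$ exists and is nonsingular, and $\|G(u)-u^*\|\le\sigma\|u-u^*\|$.*

*(iii) Every sequence (1.3) that stays in $C$ satisfies $u^k=u^*$ for all $k\ge2^n$. In particular, it converges superlinearly.*

*(iv) The sequence starting from $u^0=x$ stays in $C$ if $C$ contains $\mathcal B(x,\gamma_1)$, or merely $\mathcal B(x,(1+\sigma^2)\gamma)$.*

**Proof:** Let $u,w\in C$, and let $J$ be the support of $y(u)$. By Section 2, in both cases $V(u)=I-h[A-BY_JN]$ exists, and

$$\|H(u)-H(w)\|\le\rho\|u-w\|,\qquad \|I-V(u)\|\le\rho. \tag{3.2}$$

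(i) For $u\in\mathcal B(x,\gamma)$ we have $\|H(u)-x\|\le\rho\gamma+\|F(x)\|=\gamma$. By the contraction principle, $H$ has a fixed point $u^*$ in this ball. By (3.2), it has no other in $C$.

(ii) By (3.2), $V(u)$ is nonsingular and $\|V(u)^{-1}\|\le1/(1-\rho)$. The definition of $\bar u=G(u)$ can be written as

$$\bar u=H(u)+(I-V(u))(\bar u-u).$$

Subtracting $u^*=H(u^*)$ and using (3.2), we find

$$\|\bar u-u^*\|\le\rho\|u-u^*\|+\rho\|\bar u-u\|\le2\rho\|u-u^*\|+\rho\|\bar u-u^*\|,$$

which is the required estimate.

(iii) Substituting $y(u)=-Y_J(Nu+g(t))$ in (1.2) gives

$$G(u)=\big(I-h[A-BY_JN]\big)^{-1}\big(x+h[f(t)-BY_Jg(t)]\big).$$

This depends on $u$ only through $J$, so $G$ takes at most $2^n$ values. Hence $u^j=u^k$ for some $1\le j<k\le2^n+1$. By (ii), $\|u^j-u^*\|\le\sigma^{k-j}\|u^j-u^*\|$. Thus $u^j=u^*$, and all later iterates equal $u^*$.

(iv) First, $\|u^1-x\|=\|V(x)^{-1}F(x)\|\le\gamma$. If $k\ge2$ and $u^0,\dots,u^{k-1}\in C$, then (i) and (ii) give

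$$\|u^k-x\|\le\|u^k-u^*\|+\|u^*-x\|\le(\sigma^k+1)\gamma\le(1+\sigma^2)\gamma,$$

so $u^k\in C$. ∎

This completes the proof of the main theorem. The rest of the section concerns its scope.

**Remark 3.1** The same proof has three further uses.

1. It covers the semi-implicit scheme, in which $Au$ in (1.2) becomes $A(\theta x+(1-\theta)u)$ with $0<\theta<1$. Replace $A$ by $(1-\theta)A$ and $f(t)$ by $f(t)+\theta Ax$. Then $F(x)$ is unchanged and (3.2) still holds.

2. By Lemma 2.1, it covers any matrix $M$ and any continuous solution function for which the inverse $(I-D+DM)^{-1}$ in (1.3) exists throughout $C$.

3. Suppose only that $\mathcal B(x,\gamma)\subseteq C$, and let $\Pi$ truncate each coordinate to this box. Since $u^*$ lies in the box, $\Pi$ does not increase the distance to $u^*$. So $\Pi\circ G$ satisfies the estimate in (ii) and takes at most $2^n$ values. The iteration $u^{k+1}=\Pi(G(u^k))$ from $x$ is therefore always defined and reaches $u^*$ in at most $2^n$ steps.

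Without truncation, the assumption $\mathcal B(x,\gamma)\subseteq C$ does not guarantee that (1.3) is defined, for either class of matrices.

**Example 3.1** Let $m=2$, $n=5$, $x=0$, $h=1/4$, $A=0$, $By=-(y_4,y_1)^T$, $f\equiv(52,68)^T$ and

$$M=\begin{pmatrix}2&-1&-1&0&0\\0&1&a&0&0\\0&a&1&0&0\\0&0&0&1&0\\0&0&0&0&-1\end{pmatrix},\qquad q(u)=\begin{pmatrix}u_2-19\\u_1-15\\16-u_1\\u_1-1\\17-u_2\end{pmatrix}.$$

The matrix $M$ is nondegenerate for $a=2$ and is a Z-matrix for $a=-1$. In both cases, inverting the nonsingular principal submatrices of the leading $3\times3$ block shows that $\mathcal L=1$. Hence $\kappa=1$ and $3h\kappa<1$.

For $u_2>17$, the last row makes the LCP infeasible. On $C=\{u\mid u_2\le17\}$ it has the continuous solution

$$y_2=(15-u_1)^+,\quad y_3=(u_1-16)^+,\quad y_4=(1-u_1)^+,\quad y_5=0,\quad y_1=\tfrac12(19-u_2+y_2+y_3),$$

which is the least-element solution when $a=-1$. We find $\|F(0)\|=51/4$, so $\gamma=17$ and $\mathcal B(0,\gamma)\subseteq C$.

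At $u^0=0$ the support is $\{1,2,4\}$, and the next iterate solves

$$4u_1=51+u_1,\qquad 4u_2=51+\tfrac12(u_1+u_2).$$

Thus $u^1=(17,17)^T$. There the support is $\{1,3\}$, and the next iterate solves

$$4u_1=52,\qquad 4u_2=68-\tfrac12(3+u_1-u_2).$$

Thus $u^2=(13,120/7)^T$. Since $120/7>17$, the LCP has no solution at $u^2$, and $u^3$ does not exist.

The proof in [4] relies on the inclusion $V(u)\in\partial F(u)$, stated as [4, Theorem 3.1]. We have not used this inclusion, and it can fail.

**Example 3.2** Let $m=1$, $n=2$, $M=I$, $N=(-1,1)^T$, $B=(1,-1)$ and $0<h<1/6$, and let $A$, $f$, $g$ and $x$ be zero. Then $y(u)=(u^+,(-u)^+)^T$ and $F(u)=(1-h)u$, so $\partial F(0)=\{1-h\}$. But $y(0)=0$, so $V(0)=1$. Theorem 3.1 applies nevertheless.

## 4 Application to the least-element Z-matrix DLCS

For a Z-matrix $M$, put $\phi(t,z)=Az+B\hat y(Nz+g(t))+f(t)$ wherever the LCP is feasible. The least-element system and its implicit scheme are

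$$\dot x(t)=\phi(t,x(t)),\qquad x(0)=x_0, \tag{4.1}$$

$$x^{h,i+1}=x^{h,i}+h\phi(t_{h,i+1},x^{h,i+1}),\qquad x^{h,0}=x_0. \tag{4.2}$$

Suppose that $Nx_0+g(0)+Mv>0$ for some $v\ge0$. Then $v$ remains feasible for nearby data, so there are $T,r>0$ such that $\phi$ is defined on $[0,T]\times\mathcal B(x_0,r)$. For any such $T$ and $r$, let

$$c=\max_{0\le t\le T}\|\phi(t,x_0)\|+\kappa r,\qquad T_0=\min\{T,r/c\},$$

with $T_0=T$ if $c=0$.

**Theorem 4.1** *Under these assumptions, let $h=T_0/N_h$ for a positive integer $N_h$, with $3h\kappa<1$.*

*(i) Problem (4.1) has a unique solution $x^*\in C^1[0,T_0]$, and $\hat y(Nx^*(t)+g(t))$ is Lipschitz continuous in $t$.*

*(ii) The scheme (4.2) determines $x^{h,1},\dots,x^{h,N_h}$ uniquely.*

*(iii) If $N_h\ge2$, then for each $i<N_h$ the method (1.3) starting from $x^{h,i}$ is defined and reaches $x^{h,i+1}$ in at most $2^n$ iterations.*

*(iv) $\max_i\|x^{h,i}-x^*(t_{h,i})\|=O(h)$.*

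**Proof:** (i) By Lemma 2.2, $\phi$ is Lipschitz continuous on its domain, with constant $\kappa$ in $z$. Hence $\|\phi\|\le c$ on $[0,T]\times\mathcal B(x_0,r)$, and the Picard–Lindelöf theorem gives a unique solution up to time $\min\{T,r/c\}$. Lemma 2.2 gives the last assertion.

(ii) Put $d_i=r-\|x^{h,i}-x_0\|$. We show by induction that $x^{h,i}$ exists and $d_i\ge(N_h-i)hc$. This is true for $i=0$. If it holds for some $i<N_h$, the radius $\gamma$ of the next step satisfies

$$(1-\rho)\gamma=h\|\phi(t_{h,i+1},x^{h,i})\|\le hc-\rho d_i. \tag{4.3}$$

Since $hc\le d_i$, we get $\gamma\le d_i$. The set $C=\{u\mid\mathrm{FEA}(q(u),M)\ne\emptyset\}$ is convex and contains $\mathcal B(x^{h,i},d_i)$. So Theorem 3.1(i) gives a unique $x^{h,i+1}$, and $d_{i+1}\ge d_i-\gamma$. By (4.3),

$$(1-\rho)d_{i+1}\ge d_i-hc\ge(N_h-i-1)hc, \tag{4.4}$$

which completes the induction.

(iii) We have $hc\le(1-\rho)d_i$ for every $i<N_h$. This follows from (4.4) if $i\ge1$, and from $d_0\ge2hc$ if $i=0$. Now (4.3) gives $\gamma\le(1-\sigma/2)d_i$, and hence

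$$(1+\sigma^2)\gamma\le\big(1-\tfrac12\sigma(1-\sigma)^2\big)d_i\le d_i.$$

Parts (iii) and (iv) of Theorem 3.1 apply.

(iv) The function $\dot x^*(t)=\phi(t,x^*(t))$ is Lipschitz continuous, say with constant $K$. So $x^*$ satisfies (4.2) up to an error of norm at most $Kh^2$ in each step. The errors $\varepsilon_i=\|x^{h,i}-x^*(t_{h,i})\|$ therefore satisfy $(1-\rho)\varepsilon_{i+1}\le\varepsilon_i+Kh^2$, with $\varepsilon_0=0$. It follows that

$$\varepsilon_i\le(1-\rho)^{-N_h}N_hKh^2\le\exp(3\kappa T_0/2)\,KT_0h. \qquad ∎$$

**Remark 4.1** The condition $N_h\ge2$ does not appear in [4, Theorem 4.1], but it cannot be omitted from (iii). In Example 3.1 take $a=-1$, $x_0=0$ and $g$ constant. The vector $v=(20,33/2,1,2,1)^T$ satisfies $q(0)+Mv>0$. With $T=1$ and $r=17$ we get $c=68$ and $T_0=1/4=h$. Thus $N_h=1$, and the iteration breaks down at $u^2$.

## Final Remark

The proof of Theorem 3.1 uses two facts about the LCP: the solution function has the Lipschitz constant $\mathcal L$, and it is given by the finitely many formulas (2.1). Together they show that a Newton step reduces the error when $3h\kappa<1$, and that there are only finitely many possible iterates. It does not matter whether $V(u)$ is a generalized derivative of $F$.

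## References

[1] J.G. Barrios, J.Y. Bello Cruz, O.P. Ferreira and S.Z. Németh, *A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming*, arXiv:1508.01582.

[2] J.Y. Bello Cruz, O.P. Ferreira and L.F. Prudente, *On the global convergence of the inexact semi-smooth Newton method for absolute value equation*, Comput. Optim. Appl., 65(2016), 93-108.

[3] X. Chen and S. Xiang, *Implicit solution function of $P_0$ and Z matrix linear complementarity constraints*, Math. Program., 128(2011), 1-18.

[4] X. Chen and S. Xiang, *Newton iterations in implicit time-stepping scheme for differential linear complementarity systems*, Math. Program., Ser. A, 138(2013), 579-606. Statements and numbering are cited from the manuscript of 10 January 2012.

[5] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, MA, 1992.

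[6] A. Fischer and C. Kanzow, *On finite termination of an iterative method for linear complementarity problems*, Math. Program., 74(1996), 279-292.

[7] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, *Solving piecewise linear equations in abs-normal form*, arXiv:1701.00753.

[8] O.L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., 3(2009), 101-108.

[9] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58(1993), 353-367.

[10] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

[11] Z. Sun and X. Yang, *A generalized Newton method for a class of discrete-time linear complementarity systems*, European J. Oper. Res., 286(2020), 39-48.
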